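# A Short Note on a One-Step Proof of the Finite Sample Guarantee for Cross-Fit Estimators

Claude

*Autonomous unpublished manuscript*

We give a short proof of the finite-sample learning guarantee of Jung (2023, Theorem 1) for cross-fit estimators, a class that contains double/debiased machine learning (DML). The proof consists of one second-moment bound and one use of Markov's inequality. It needs no decomposition around the oracle estimator and no union bound, and it gives a smaller radius and a smaller failure probability. We also treat the two companion results. The variance bound has a short proof as well. The Gaussian approximation is false as printed, and we prove a corrected version.

**Contents.** 1. Introduction · 2. Problem Setup · 3. Finite Sample Learning Guarantees · 4. Conclusion · A. Proof

## 1. Introduction

A cross-fit estimator is an average of $L$ dependent hold-out estimators. Jung (2023, Theorem 1) bounds its error with failure probability $(L+1)\epsilon$. That proof splits the error into an oracle average, $L$ empirical-process remainders and a drift. It bounds the oracle average by Chebyshev's inequality, bounds each remainder by a sample-splitting lemma, and combines the $L+1$ events by a union bound.

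We show that the oracle average need not be separated from the remainders. Each hold-out estimator is already an i.i.d. average once its training data are fixed, and convexity passes a bound on its standardized second moment to the average over folds. This costs a factor $L$, for which the stated failure probability already has room. The complete argument is in Section A.1.

### 1.1. Related Works

The closest works are Jung (2023) and the finite-sample theorem of Chernozhukov et al. (2023) on which it builds. Both expand around the oracle estimator, as do Chernozhukov et al. (2018), Quintas-Martinez (2022) and, recently, Yu (2026, Lemma C.1).

The tools used here are known. Conditioning on the training data to compute a variance is the idea of Kennedy et al. (2020, Lemma 2). Comparing the moments of a cross-validation average with those of one hold-out by convexity goes back to Blum et al. (1999). Averaging dependent split statistics before applying Markov's inequality appears in Wasserman et al. (2020). Fava (2026) standardizes each fold by its conditional standard deviation to prove a central limit theorem. Our contribution is the observation that these tools give Jung's bound directly, including its data-dependent radius. We know of no earlier proof along this route.

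## 2. Problem Setup

### 2.1. Notations

The sample $\mathcal D$ consists of $n$ independent copies of $V\sim P$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over the sample. The symbol $\mathbb E_P$ integrates over a fresh $V$ with all fitted functions held fixed, and $\|f\|^2:=\mathbb E_P[f^2]$. The average over a subsample $\mathcal D'$ is $\mathbb E_{\mathcal D'}$, and $\Phi$ is the standard normal distribution function. All maps are assumed measurable.

### 2.2. Setup

We work in the setting of Jung (2023). The nuisance is $\eta=(\eta^1,\dots,\eta^m)$, with true value $\eta_0$, and each $\eta^j$ ranges over a convex subset of $L_2(P)$. For a score $\phi$, the target $\psi_0\in\mathbb R$ solves $\mathbb E_P[\phi(V;\eta_0,\psi_0)]=0$, and $\sigma_0:=\|\phi(V;\eta_0,\psi_0)\|<\infty$.

**Assumption 1 (Bounded First Derivative).** *As a map into $L_2(P)$, the score is differentiable along line segments in each $\eta^j$. Its derivative in $\eta^j$ in a direction $h$ has norm at most $c_j\|h\|$.*

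This holds, for example, if the score depends on $\eta^j$ through $\eta^j(V)$ and the partial derivative is bounded by $c_j$.

**Assumption 2 (Linear Score).** *There is a function $\varphi$ with $\phi(V;\eta,\psi)=\varphi(V;\eta)-\psi$.*

**Definition 1 (Cross-Fit Estimator).** *Split $\mathcal D$, independently of the observed values, into folds $\mathcal D_1,\dots,\mathcal D_L$ of size $n/L$. Fit $\hat\eta_\ell$ on the complement $\mathcal D_\ell^c$, and write $\varphi_\ell:=\varphi(\cdot\,;\hat\eta_\ell)$ and $\varphi_0:=\varphi(\cdot\,;\eta_0)$. Set*

$$
\hat\psi_\ell:=\mathbb E_{\mathcal D_\ell}[\varphi_\ell],\qquad
\hat\psi:=\frac1L\sum_{\ell=1}^L\hat\psi_\ell,\qquad
\hat\sigma^2:=\frac1L\sum_{\ell=1}^L\mathbb E_{\mathcal D_\ell}\big[(\varphi_\ell-\hat\psi_\ell)^2\big].
$$

We treat the split as fixed. The nuisance errors and drifts are

$$
r_\ell:=\sum_{j=1}^m c_j\|\hat\eta^j_\ell-\eta^j_0\|,\qquad
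b_\ell:=\mathbb E_P[\varphi_\ell-\varphi_0],\qquad
\bar b:=\frac1L\sum_{\ell=1}^L b_\ell .
$$

Moving from $\eta_0$ to $\hat\eta_\ell$ one coordinate at a time, the mean value inequality gives

$$
\|\varphi_\ell-\varphi_0\|\le r_\ell. \tag{1}
$$

This is our only use of Assumption 1.

We have made two conventions of Jung (2023) explicit. The proofs there use folds of size $n/L$, and they use the derivative bound, whose norm is left unspecified, to obtain (1). Section A.4 shows that the guarantee fails for arbitrary fold sizes, and also if the pointwise derivative is bounded only in $L_2(P)$.

**Example 1. Covariate Adjustment.** Let $V=(Z,X,Y)$ consist of covariates, a binary treatment and an outcome. The usual doubly robust score has

$$
\varphi(V;\mu,w)=X\,w(Z)\{Y-\mu(Z)\}+\mu(Z),
$$

with $\mu_0(Z)=\mathbb E_P[Y\mid X=1,Z]$ and $w_0(Z)=1/P(X=1\mid Z)$. If $|Y|,|\mu|\le B$ and $1\le w\le M$, then Assumption 1 holds with $c_\mu=M$ and $c_w=2B$.

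## 3. Finite Sample Learning Guarantees

We begin with the main result. Its second assertion is Theorem 1 of Jung (2023).

**Theorem 1 (Finite-Sample Learning Guarantee).** *Under Assumptions 1 and 2, for every $\epsilon>0$, with probability at least $1-L\epsilon$,*

$$
|\hat\psi-\psi_0-\bar b|\le\frac{\sigma_0+\max_\ell r_\ell}{\sqrt{n\epsilon}}. \tag{2}
$$

*In particular, for $\epsilon\in(0,\frac1{L+1})$, with probability at least $1-(L+1)\epsilon$,*

$$
|\hat\psi-\psi_0|\le\frac1{\sqrt{n\epsilon}}\Bigg(\sum_{\ell=1}^L\sum_{j=1}^m c_j\|\hat\eta^j_\ell-\eta^j_0\|+\sigma_0\Bigg)+\frac1L\sum_{\ell=1}^L\big|\mathbb E_P[\varphi(V;\hat\eta_\ell)-\varphi(V;\eta_0)]\big|. \tag{3}
$$

Compared with (3), the bound (2) replaces the sum of the nuisance errors by their maximum and lets the drifts of different folds cancel.

We turn to the distribution of $T:=\sqrt n(\hat\psi-\psi_0)/\sigma_0$. Suppose that $\sigma_0>0$ and $\kappa_0^3:=\mathbb E_P|\varphi_0-\psi_0|^3<\infty$, and put

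$$
\beta:=\frac{0.4748\,\kappa_0^3}{\sigma_0^3\sqrt n},\qquad
\Delta:=\frac1{\sigma_0\sqrt\epsilon}\sum_{\ell=1}^L r_\ell+\frac{\sqrt n}{\sigma_0L}\sum_{\ell=1}^L|b_\ell|.
$$

Jung (2023, Theorem 2) asserts that, with probability $1-L\epsilon$,

$$
|\mathbb P(T<x)-\Phi(x)|\le\frac{\Delta}{\sigma_0\sqrt{2\pi}}+\beta. \tag{4}
$$

This is false, as Section A.4 shows. The factor $1/\sigma_0$ in (4) appears to be a misprint, but removing it is not enough. The left side is a fixed number, whereas $\Delta$ is random and can vanish on a favorable sample. The following version is valid.

**Theorem 2 (Corrected Gaussian Approximation).** *Under Assumptions 1 and 2, with $\sigma_0>0$ and $\kappa_0<\infty$, for every $\epsilon>0$ and every constant $d\ge0$,*

$$
\sup_x|\mathbb P(T<x)-\Phi(x)|\le\frac d{\sqrt{2\pi}}+\beta+L\epsilon+\mathbb P(\Delta>d). \tag{5}
$$

The failure probability enters additively, as it does in Chernozhukov et al. (2023). The intended asymptotic conclusion survives. For fixed $P$ and $L$, if every $r_\ell$ and $\sqrt n\,b_\ell$ tends to zero in probability, then $T$ is asymptotically standard normal: let $n\to\infty$ in (5), and then $d,\epsilon\to0$.

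The last result concerns $\hat\sigma^2$.

**Theorem 3 (Variance Estimation).** *Under Assumptions 1 and 2, let $\xi^4:=\mathbb E_P[(\varphi_0-\psi_0)^4]<\infty$. For $\epsilon>0$, put $\delta_1:=\frac1{L\epsilon}\sum_\ell r_\ell^2$ and $\delta_2:=\xi^2/\sqrt{n\epsilon}$. With probability at least $1-(L+1)\epsilon$,*

$$
\hat\sigma^2-\sigma_0^2\le\delta_1+2\sqrt{\delta_1}\big(\sqrt{\delta_2}+\sigma_0\big)+\delta_2. \tag{6}
$$

This implies Theorem 3 of Jung (2023), which states (6) with probability $1-4L\epsilon$ and with $\Delta_1,\Delta_2$ in place of $\delta_1,\delta_2$. There $\Delta_2=L\delta_2$, and $\Delta_1$ equals

$$
\frac{1}{L\epsilon}\Big(\sum_j c_j^2\Big)\sum_{\ell,j}\|\hat\eta_\ell^j-\eta_0^j\|^2
$$

plus nonnegative terms, so $\Delta_1\ge\delta_1$ by the Cauchy–Schwarz inequality.

## 4. Conclusion

The finite-sample error bound for cross-fit estimators follows from the variance of an i.i.d. average, convexity of the square, and Markov's inequality. The oracle score has to be isolated only for the finer questions of Gaussian approximation and variance estimation.

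---

# Supplement

## A. Proof

### A.1. Proof of Theorem 1

Given $\mathcal D_\ell^c$, the numbers $r_\ell$ and $b_\ell$ are fixed, and $\hat\psi_\ell$ is an average of $n/L$ i.i.d. terms. Each term has mean $\psi_0+b_\ell$ and, by (1), standard deviation at most $\|\varphi_\ell-\psi_0\|\le\sigma_0+r_\ell$. Hence

$$
\mathbb E\left[\left(\frac{\hat\psi-\psi_0-\bar b}{\sigma_0+\max_k r_k}\right)^{2}\right]
\le\frac1L\sum_{\ell=1}^L\mathbb E\left[\left(\frac{\hat\psi_\ell-\psi_0-b_\ell}{\sigma_0+r_\ell}\right)^{2}\right]
\le\frac Ln. \tag{A.1}
$$

The first inequality holds before taking expectations, by convexity of the square and $\max_k r_k\ge r_\ell$. The second follows by conditioning the $\ell$-th term on $\mathcal D_\ell^c$. Where a denominator vanishes, so does its numerator almost surely, and we read $0/0$ as $0$.

By Markov's inequality, the squared ratio on the left exceeds $1/(n\epsilon)$ with probability at most $L\epsilon$. This is (2). It implies (3), because $\max_\ell r_\ell\le\sum_\ell r_\ell$ and $|\bar b|\le\frac1L\sum_\ell|b_\ell|$. □

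**Remark (Unequal folds).** With fold sizes $n_\ell$, the right side of (A.1) becomes $\frac1L\sum_\ell 1/n_\ell$. The same proof therefore gives (3), with probability at least $1-(L+1)\epsilon$, whenever every $n_\ell\ge n/(L+1)$. This includes folds whose sizes differ by at most one, provided $n\ge L^2$.

### A.2. Proof of Theorem 2

We combine Theorem 1 with the standard perturbation argument for the following inequality, which Chernozhukov et al. (2023) also use.

**Proposition A.1 (Berry–Esseen Inequality; see Shevtsova, 2014).** *Let $X_1,\dots,X_n$ be i.i.d. with mean $0$, variance $1$ and finite third absolute moment. For every $x$,*

$$
\Big|\mathbb P\Big(n^{-1/2}\sum_{i=1}^n X_i<x\Big)-\Phi(x)\Big|\le\frac{0.4748\,\mathbb E|X_1|^3}{\sqrt n}.
$$

Let $W:=\sqrt n\,\mathbb E_{\mathcal D}[\varphi_0-\psi_0]/\sigma_0$. Apply Theorem 1 with $\varphi(V;\eta)-\varphi_0(V)$ in place of $\varphi(V;\eta)$. The quantities $r_\ell$ and $b_\ell$ are unchanged, the target and the oracle variance become zero, and the estimator becomes $\hat\psi-\mathbb E_{\mathcal D}[\varphi_0]$. Thus (2) gives $\mathbb P(|T-W|>\Delta)\le L\epsilon$.

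With $p:=L\epsilon+\mathbb P(\Delta>d)$, we have $\mathbb P(|T-W|>d)\le p$, and so

$$
\mathbb P(W<x-d)-p\le\mathbb P(T<x)\le\mathbb P(W<x+d)+p.
$$

Proposition A.1 and $\Phi'\le1/\sqrt{2\pi}$ give $|\mathbb P(W<x\pm d)-\Phi(x)|\le\beta+d/\sqrt{2\pi}$. This proves (5). □

### A.3. Proof of Theorem 3

A sample mean minimizes the average squared deviation, so replacing each $\hat\psi_\ell$ by $\psi_0$ cannot decrease $\hat\sigma^2$. The triangle inequality in $\mathbb R^n$ then gives

$$
\hat\sigma\le\Big(\frac1L\sum_{\ell=1}^L\mathbb E_{\mathcal D_\ell}[(\varphi_\ell-\varphi_0)^2]\Big)^{1/2}+\Big(\mathbb E_{\mathcal D}[(\varphi_0-\psi_0)^2]\Big)^{1/2}.
$$

Each of the $L+1$ inequalities

$$
\mathbb E_{\mathcal D_\ell}[(\varphi_\ell-\varphi_0)^2]\le r_\ell^2/\epsilon\quad(1\le\ell\le L),\qquad
\mathbb E_{\mathcal D}[(\varphi_0-\psi_0)^2]\le\sigma_0^2+\delta_2
$$

fails with probability at most $\epsilon$. For the first $L$, use (1) and Markov's inequality given $\mathcal D_\ell^c$. For the last, use Chebyshev's inequality, as the average has mean $\sigma_0^2$ and variance at most $\xi^4/n$.

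When all of them hold, $\hat\sigma\le\sqrt{\delta_1}+\sqrt{\sigma_0^2+\delta_2}$. Squaring and using $\sqrt{\sigma_0^2+\delta_2}\le\sigma_0+\sqrt{\delta_2}$ in the cross term gives (6). □

### A.4. Counterexamples

The proofs above do not depend on this section. In each example $m=1$, $c_1=2$, $\eta_0=0$ and $\psi_0=0$.

**Statement (4) is false.** Let $V=\pm1$ with equal probability, and let $\varphi(V;\eta)=V+\eta$ for constant $\eta$. Then $\sigma_0=\kappa_0=1$, so the factor $1/\sigma_0$ plays no role. Take $L=2$ and an even $n\ge4$. Let $\hat\eta_\ell=1+U_\ell$, where $U_\ell$ is the first observation of the other fold.

The event $A=\{U_1=U_2=-1\}$ has probability $1/4$. Outside $A$,

$$
\hat\psi=\mathbb E_{\mathcal D}[V]+\tfrac12(\hat\eta_1+\hat\eta_2)\ge0.
$$

Hence $\mathbb P(T<0)\le1/4$, and the left side of (4) at $x=0$ is at least $1/4$. On $A$ we have $\Delta=0$, so the right side is $0.4748/\sqrt n<1/4$. Thus (4) fails with probability at least $1/4$, which exceeds $L\epsilon$ when $\epsilon<1/8$.

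Reading the probability in (4) as conditional on the fitted nuisances does not help. For $n=4$, we have $T\le0$ throughout $A$, so the left side would tend to $1/2$ on $A$ as $x\downarrow0$.

**The folds must be reasonably balanced.** Keep the same $V$ and $\varphi$, take $\hat\eta_\ell=0$, and use two folds of sizes $1$ and $n-1$. As $n\to\infty$, $|\hat\psi|\to1/2$ in probability, while the right side of (3) is $1/\sqrt{n\epsilon}\to0$.

**An $L_2(P)$ bound on the pointwise derivative is not enough.** Let $V$ take each of the values $\pm\sqrt n$ with probability $1/(2n)$, and let $V=0$ otherwise. Take $\varphi(V;\eta)=V\eta(V)$ and $\hat\eta_\ell(v)=|v|$. The pointwise derivative $V$ has norm $1<c_1$. Also $\|\hat\eta_\ell\|=1$ and $\sigma_0=b_\ell=0$, so the right side of (3) is $2L/\sqrt{n\epsilon}$.

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one observation is nonzero, and then $|\hat\psi|=1$. The guarantee (3) therefore fails whenever $(L+1)\epsilon<1/e$ and $n>4L^2/\epsilon$.
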